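# The First Global Phase Transition of the Information Distortion Method: Sharp Spectral Bounds and Dependence on the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a pair of dependent finite random variables, Gedeon, Parker and Dimitrov showed that the uniform quantizer with $N$ classes loses local optimality at $\beta=1/\lambda_2$, where $\lambda_2$ is an eigenvalue that does not depend on $N$. We study the value $\beta_N$ at which it loses global optimality in the Information Distortion problem. We prove that $\log\frac{N}{N-1}\le\lambda_2\beta_N\le1$. Both constants are best possible for every $N\ge2$, the lower one being approached as $\lambda_2\to0$. For $N\ge3$ and any prescribed $\lambda_2$, we determine the infimum of $\beta_N$ to within a factor $(1-1/\log N)^2$. For a fixed distribution, $\beta_N$ is nonincreasing and converges to the known global threshold of the Information Bottleneck. The difference is either asymptotic to a positive multiple of $1/N$ or is $o(N^{-2})$, and a convexity condition decides which case occurs.

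**Keywords:** information distortion; phase transition; maximal correlation; strong data processing

## 1. Introduction

The purpose of this paper is to find out for how long the starting point of an annealing procedure remains the true optimum. A bifurcation analysis locates the parameter value at which this point becomes unstable. It cannot see a better solution that appears earlier and far away. We show that the eigenvalue which governs the bifurcation also controls all such solutions, and we find the exact constant in this control.

Let $(X,Y)$ be finite random variables that are not independent. We call their distribution $p(x,y)$ the *source*. A quantizer $q(t|y)$ assigns $Y$ to a variable $T$ with $N\ge2$ classes, and $\Delta$ is the set of all quantizers. The Information Distortion problem [1] is

$$\max_{q\in\Delta}F_H(q):=H(T|Y)+\beta I(X;T),\tag{1}$$

and the Information Bottleneck problem [2] is

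$$\max_{q\in\Delta}F_I(q):=-I(Y;T)+\beta I(X;T).\tag{2}$$

At $\beta=0$ both are solved by the uniform quantizer $q_{1/N}$. Let $\lambda_2$ be the second largest eigenvalue of the matrix $Q_{lk}=\sum_xp(y_k|x)p(x|y_l)$. It is the squared maximal correlation of $X$ and $Y$. By analyzing the Hessian, Gedeon, Parker and Dimitrov [3, Theorem 4.1 and Corollary 4.2] proved that $q_{1/N}$ stops being a local maximum at $\beta=1/\lambda_2$, for both problems and all $N$.

For problem (2) the global counterpart is known. The uniform quantizer is a global maximum exactly when $\beta\le\beta_I:=1/\eta$, where $\eta$ is the strong data processing constant of Ahlswede and Gács [4]. This follows from Anantharam, Gohari, Kamath and Nair [5]; see also Wu, Fischer, Chuang and Tegmark [6]. This threshold is again independent of $N$.

Less is known about problem (1), whose global threshold we denote by $\beta_N$. Parker, Dimitrov and Gedeon [7] studied subcritical branches, which point to transitions before $1/\lambda_2$. The best lower bound in terms of $\lambda_2$ that we know how to extract from earlier work passes through $\beta_N\ge\beta_I\ge1$ and the inequality $\eta\le\lambda_2/\min_yp(y)$ of Makur and Zheng [8], or their refinement of it. This inequality loses its content as the alphabet of $Y$ grows.

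### 1.1. Outline of the Results

Section 2 expresses $\beta_N$ as an extremal ratio, and Section 3 collects the estimates we need. In Section 4 we prove the main result: for every source and every $N\ge2$,

$$\frac{1}{\lambda_2}\log\frac{N}{N-1}\ \le\ \beta_N\ \le\ \frac1{\lambda_2}.$$

The upper bound comes from [3]. The lower bound involves neither the alphabet sizes nor the marginals, and its constant cannot be increased for any $N$.

The sources that approach this constant have small $\lambda_2$. In Section 5 we therefore prescribe $\lambda_2\in(0,1]$ and ask how early the transition can occur. For $N\ge3$ we answer this to within a factor $(1-1/\log N)^2$. The answer is thus asymptotically exact as $N\to\infty$, uniformly in $\lambda_2$.

In Section 6 we fix the source and let $N$ grow. We show that $\beta_N-\beta_I$ is either asymptotic to a positive multiple of $1/N$, whose coefficient we identify, or is $o(N^{-2})$. We also characterize the sources for which $\beta_N$ is independent of $N$.

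## 2. Mathematical Formulation

Logarithms are natural, both marginals are taken to be positive, and $\lambda:=\lambda_2\in(0,1]$. For a function $f$ of $y$ put $Pf(x)=E[f(Y)|X=x]$ and $\|f\|^2=Ef^2$. Since $Q=P^*P$,

$$\operatorname{Var}(Pf)\le\lambda\operatorname{Var}f,\tag{3}$$

with equality for a mean-zero eigenvector of $Q$ belonging to $\lambda$. We write

$$\Phi(x)=x\log x-x+1,\qquad \operatorname{Ent}f=E\Phi(f)-\Phi(Ef),\qquad L_N=\log\frac N{N-1}.$$

The functional $\operatorname{Ent}$ is defined for $f\ge0$ and is homogeneous of degree one. Relative entropy is denoted by $D$, its binary version by $d$, and the binary entropy by $h$.

We use the monotone form of l'Hôpital's rule twice. It says that if $u,v,u',v'$ vanish at a common point, $v''>0$, and $u''/v''$ is (strictly) monotone, then $u/v$ is (strictly) monotone in the same direction.

### 2.1. The Thresholds

Write $q_t(y)=q(t|y)$ and $R(q)=\log N-H(T|Y)$. Then $R(q)>0$ for $q\ne q_{1/N}$, and

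$$F_H(q)-F_H(q_{1/N})=\beta I(X;T)-R(q).$$

Hence $q_{1/N}$ is a global maximum of (1) exactly when $\beta\le\beta_N:=1/\eta_N$, where

$$\eta_N=\sup_{q\ne q_{1/N}}\frac{I(X;T)}{R(q)}=\sup\frac{\sum_t\operatorname{Ent}(Pf_t)}{\sum_tE\Phi(f_t)}.\tag{4}$$

For $\beta<\beta_N$ it is the only global maximum. In (4) we have put $f_t=Nq_t$. The last supremum is over *configurations*, that is, families $f_1,\dots,f_N\ge0$ with $\sum_t(f_t-1)=0$, not all equal to $1$.

The strong data processing constant is $\eta=\sup\operatorname{Ent}(Pf)/\operatorname{Ent}f\le1$, the supremum being over nonconstant $f\ge0$. By [5] it equals the supremum of $I(X;T)/I(Y;T)$ over quantizers, and two classes suffice. This gives $\beta_I=1/\eta$.

**Lemma 2.1** *We have $\lambda\le\eta_2\le\eta_3\le\dots\le\eta$. The upper limit of $I(X;T)/R(q)$ as $q\to q_{1/N}$ is $\lambda$. If $\eta_N>\lambda$, the supremum in (4) is attained.*

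**Proof.** Appending $f_{N+1}=1$ to a configuration changes neither sum in (4), so $\eta_N\le\eta_{N+1}$. Since $\operatorname{Ent}f\le E\Phi(f)$, we have $\eta_N\le\eta$. By Taylor's formula,

$$E\Phi(1+g)=\tfrac12Eg^2+O(\|g\|^3),\qquad \operatorname{Ent}(P(1+g))=\tfrac12\operatorname{Var}(Pg)+O(\|g\|^3).\tag{5}$$

By (3) the upper limit is at most $\lambda$. It is reached along $(1+sv,1-sv,1,\dots,1)$ as $s\to0$, where $v$ is a mean-zero eigenvector for $\lambda$. The last claim follows from compactness of $\Delta$. □

The familiar cubic-term argument of Landau theory shows that the local and global thresholds can differ.

**Proposition 2.2** *Let $N\ge3$. If $E(Pv)^3\ne\lambda Ev^3$ for some mean-zero eigenvector $v$ belonging to $\lambda$, then $\beta_N<1/\lambda$. In that case the global maxima of (1) stay outside a fixed neighborhood of $q_{1/N}$ as $\beta\downarrow\beta_N$.*

**Proof.** For the configuration $(1+2sv,1-sv,1-sv,1,\dots,1)$,

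$$\sum_t\big[\operatorname{Ent}(Pf_t)-\lambda E\Phi(f_t)\big]=-s^3\big(E(Pv)^3-\lambda Ev^3\big)+O(s^4).$$

This is positive for small $s$ of one sign. Next choose $\beta'\in(\beta_N,1/\lambda)$. By Lemma 2.1, $\beta'I(X;T)\le R(q)$ in a neighborhood of $q_{1/N}$. This neighborhood contains no global maximum when $\beta_N<\beta<\beta'$. □

### 2.2. A Family of Binary Sources

For $0<\lambda\le1$ and $a>0$, let $Z(\lambda,a)$ be the source on $\{0,1\}^2$ in which $Y=1$ implies $X=1$, and

$$\Pr(Y=1)=\frac1{1+a},\qquad\Pr(X=1)=\frac1{1+\lambda a}.$$

The squared correlation of $X$ and $Y$ is $\lambda$, so this source has $\lambda_2=\lambda$.

**Lemma 2.3** *For the source $Z(\lambda,a)$,*

$$\beta_N\le\frac{\log N+aL_N}{\log(1+\lambda a)}.$$

**Proof.** Send $y=1$ to class 1 and spread $y=0$ uniformly over the other classes. Then $R(q)=(\log N+aL_N)/(1+a)$. Since $T$ determines $Y$,

$$I(X;T)=I(X;Y)\ge\Pr(Y=1)\,D(p_{X|Y=1}\|p_X)=\frac{\log(1+\lambda a)}{1+a}.\qquad\square$$

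## 3. Estimates for the Lightest Class

In this section we compare both $I(X;T)$ and $R(q)$ with quadratic quantities, to which (3) applies. The comparisons depend on the smallest class probability $\mu$. Put $\ell(\mu)=-\log(1-\mu)$ and

$$c(\mu)=\frac{(1-\mu)\ell(\mu)}\mu=1-\sum_{j\ge1}\frac{\mu^j}{j(j+1)}.$$

The function $c$ is decreasing and concave, and $1-\mu\le c(\mu)\le1-\mu/2$. We also put $\gamma=\log2=c(1/2)$.

### 3.1. Two Inequalities for Entropy

The first lemma uses the classical interpolation method for moment problems [9].

**Lemma 3.1** *Let $v$ and $m$ be probability vectors of length at least two, and let $\mu=\min_tm_t>0$. Then*

$$D(v\|m)\le c(\mu)\sum_t\frac{(v_t-m_t)^2}{m_t}.$$

**Proof.** Call the sum $\sigma^2$ and assume $\sigma>0$. Under $m$, the ratio $\rho_t=v_t/m_t$ has mean 1 and variance $\sigma^2$. If $\sigma^2\ge\mu/(1-\mu)$, Jensen's inequality and the monotonicity of $\log(1+s)/s$ give $D(v\|m)\le\log(1+\sigma^2)\le c(\mu)\sigma^2$.

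Otherwise put

$$x_-=1-\sigma\sqrt{(1-\mu)/\mu}>0,\qquad x_+=1+\sigma\sqrt{\mu/(1-\mu)}.$$

The Cauchy–Schwarz inequality gives $(v_t-m_t)^2\le\sigma^2m_t(1-m_t)$, so $\rho_t\ge x_-$ for all $t$. Let $\Pi$ be the quadratic that agrees with $\Phi$ at $x_-$ and is tangent to it at $x_+$. For $x\ge x_-$ there is $\xi>0$ with

$$\Phi(x)-\Pi(x)=\tfrac16\Phi'''(\xi)(x-x_-)(x-x_+)^2\le0.$$

The law with masses $\mu$ at $x_-$ and $1-\mu$ at $x_+$ also has mean 1 and variance $\sigma^2$. Therefore

$$D(v\|m)\le\sum_tm_t\Pi(\rho_t)=\mu\Phi(x_-)+(1-\mu)\Phi(x_+)=d(\mu-\delta\|\mu),$$

where $\delta=\sigma\sqrt{\mu(1-\mu)}<\mu$. Since $\mu\le1/2$, the quotient

$$\frac{d(\mu-\delta\|\mu)}{\delta^2}=\int_0^1\frac{(1-s)\,ds}{(\mu-s\delta)(1-\mu+s\delta)}$$

increases with $\delta$. It is thus at most its value $\ell(\mu)/\mu^2$ at $\delta=\mu$, which proves the claim. □

The next lemma is a relative form of Topsøe's power bound for binary entropy. Its second inequality is proved, with a better exponent, in [10].

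**Lemma 3.2** *Let $0\le f\le1$ have mean $\mu\in(0,1)$, and let $w=E[f(1-f)]/(\mu(1-\mu))\in[0,1]$. Then*

$$Eh(f)\le w^\gamma h(\mu),\qquad h(\mu)\le\big(4\mu(1-\mu)\big)^\gamma\log2.$$

**Proof.** The Taylor series of $h$ at $1/2$ gives $h(x)=k(4x(1-x))$, where

$$k(s)=\sum_{i\ge1}a_i\big(1-(1-s)^i\big),\qquad a_i=\frac1{2i(2i-1)},\qquad\sum_{i\ge1}a_i=\log2.$$

The function $k$ is concave on $[0,1]$, and

$$sk'(s)-\gamma k(s)=s\sum_{j\ge0}(1-s)^j\Big[\frac1{4j+2}-\gamma\sum_{i>j}a_i\Big].$$

For $j=0$ the bracket is $\frac12-(\log2)^2>0$. For $j\ge1$, the bound $a_i\le\frac1{4i-3}-\frac1{4i+1}$ gives $\sum_{i>j}a_i\le\frac1{4j+1}$, and the bracket is positive because $\gamma<5/6$. Hence $k(s)/s^\gamma$ is increasing. Comparison with $s=1$ gives the second inequality. Jensen's inequality gives $Eh(f)\le k(4\mu(1-\mu)w)\le w^\gamma h(\mu)$. □

### 3.2. Splitting off One Class

For $0\le f\le1$ with mean $\mu\in(0,1)$, put $\chi_f=\operatorname{Var}f/(\mu(1-\mu))$. In the notation of Lemma 3.2, $\chi_f=1-w$.

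**Lemma 3.3** *If $0<\mu\le1/N$, then*

$$E\,d(f\|1/N)\ge\begin{cases}L_N\,\chi_f,&N\ge3,\\ L_2\,c(\mu)\,\chi_f,&N=2.\end{cases}$$

**Proof.** We start from the identity

$$E\,d(f\|1/N)=L_N+\mu\log(N-1)-Eh(f).\tag{6}$$

Let $N\ge3$ and $\theta=1/N$. We have $h(x)=xh'(x)+\ell(x)$. On $(0,1/2)$ the function $\ell(x)/x$ increases, while $h'$ is positive and decreases. Hence $e(x):=xh'(x)/h(x)$ decreases. Put $\alpha=1-e(\theta)=L_N/h(\theta)$. Since $(3/2)^3<4$,

$$\alpha\le1-e(1/3)=\frac{\log(3/2)}{\log(3/2)+\frac13\log2}<\frac23<\gamma.$$

Integrating $(\log h)'(x)\ge(1-\alpha)/x$ over $[\mu,\theta]$ gives $h(\mu)\le(\mu/\theta)^{1-\alpha}h(\theta)$. By Lemma 3.2 and the weighted arithmetic–geometric mean inequality,

$$Eh(f)\le w^\alpha(\mu/\theta)^{1-\alpha}h(\theta)\le\alpha h(\theta)w+(1-\alpha)h(\theta)\frac\mu\theta=L_Nw+\mu\log(N-1).$$

Substitution in (6) proves the first case.

Now let $N=2$ and $c=c(\mu)$. By (6) and Lemma 3.2, it suffices to show that $(4\mu(1-\mu)w)^\gamma\le cw+1-c$. The arithmetic–geometric mean inequality gives

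$$cw+1-c\ge\Big(\frac{cw}\gamma\Big)^\gamma\Big(\frac{1-c}{1-\gamma}\Big)^{1-\gamma}=w^\gamma\exp\big(-d(\gamma\|c)\big).$$

So it remains to prove

$$d(\gamma\|c(\mu))\le-\gamma\log\big(4\mu(1-\mu)\big),\qquad0<\mu\le1/2.\tag{7}$$

Both sides vanish at $\mu=1/2$. Let $b=-c'(1/2)=4\log2-2$, so that $b^2<0.6<\gamma$. Concavity gives $0<-c'\le b$ and $0\le c-\gamma\le b(1-2\mu)/2$. Also $c(1-c)\ge\mu(1-\mu)/2$. Consequently

$$-\frac{\partial}{\partial\mu}\,d(\gamma\|c(\mu))=\frac{-c'(\mu)\,(c-\gamma)}{c(1-c)}\le b^2\frac{1-2\mu}{\mu(1-\mu)}\le\gamma\frac{1-2\mu}{\mu(1-\mu)}.$$

Integration from $\mu$ to $1/2$ gives (7). □

For a quantizer with positive entries, put $m_t=Eq_t$ and

$$\chi(q)=\sum_t\frac{\operatorname{Var}q_t}{m_t}=\sum_t\frac{Eq_t^2}{m_t}-1.$$

Label the classes so that $\mu=m_1$ is the smallest of the $m_t$; then $\mu\le1/N$. For $N\ge3$, conditioning on $T\ne1$ produces a new distribution of $Y$ and a quantizer with $N-1$ classes:

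$$p'(y)=\frac{p(y)(1-q_1(y))}{1-\mu},\qquad q'_t=\frac{q_t}{1-q_1}\quad(t\ge2).$$

We write $E'$, $m'_t$, $R'$ and $\chi'$ for the quantities formed from $p'$ and $q'$.

**Lemma 3.4** *For $N\ge3$ we have $R(q)=E\,d(q_1\|1/N)+(1-\mu)R'$ and $\chi(q)\le\chi_{q_1}+\chi'$.*

**Proof.** The identity is the chain rule for relative entropy. Next, $m'_t=m_t/(1-\mu)$. The function $S=\sum_{t\ge2}(q'_t)^2/m'_t-1$ is nonnegative, and $E'S=\chi'$. Thus

$$\sum_{t\ge2}\frac{Eq_t^2}{m_t}=E'\big[(1-q_1)(1+S)\big]\le\frac{E(1-q_1)^2}{1-\mu}+\chi'.$$

Adding $Eq_1^2/\mu-1$ to both sides gives the inequality. □

**Corollary 3.5** *For every $N\ge2$, every distribution of $Y$ and every positive quantizer, $\chi(q)\le NR(q)$.*

**Proof.** For $N=2$ let $V=\operatorname{Var}q_1$ and $\delta=1/2-\mu$. Then $V\le1/4-\delta^2$, and Pinsker's inequality gives $R(q)\ge2(V+\delta^2)$. Hence

$$\chi(q)=\frac V{1/4-\delta^2}\le4(V+\delta^2)\le2R(q).$$

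For $N\ge3$, Lemmas 3.3 and 3.4 and the induction hypothesis give

$$R(q)\ge L_N\chi_{q_1}+\frac{1-\mu}{N-1}\chi'.\tag{8}$$

Both coefficients are at least $1/N$, so Lemma 3.4 completes the induction. □

## 4. The Global Transition off the Uniform Solution $q_{1/N}$

Corollary 3.5 and Lemma 3.1 already give $\beta_N\ge1/(N\lambda)$. To reach the exact constant we keep the factor $c(\mu)$, which compensates for the loss in the second coefficient of (8).

**Theorem 4.1** *For every source, every $N\ge2$ and every quantizer with $N$ classes,*

$$\log\frac N{N-1}\cdot I(X;T)\le\lambda_2\big(\log N-H(T|Y)\big).\tag{9}$$

*Consequently*

$$\frac1{\lambda_2}\log\frac N{N-1}\le\beta_N\le\frac1{\lambda_2}.$$

*For each $N$, the infimum of $\lambda_2\beta_N$ over all sources is $\log\frac N{N-1}$, already over binary $X$ and $Y$. Its maximum over all sources is $1$.*

**Proof.** By continuity we may assume that $q$ is positive. Apply Lemma 3.1 to $v=(Pq_t(x))_t$ and $m=(m_t)_t$, and average over $x$. With (3), this gives

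$$I(X;T)\le c(\mu)\sum_t\frac{\operatorname{Var}(Pq_t)}{m_t}\le\lambda\,c(\mu)\chi(q).$$

Therefore (9) follows from

$$R(q)\ge L_N\,c(\mu)\chi(q).\tag{10}$$

For $N=2$ this is Lemma 3.3. Let $N\ge3$. The inequality $\log x\le\sqrt x-1/\sqrt x$, at $x=N/(N-1)$, gives $N(N-1)L_N^2\le1$. Since $\mu\le1/N$, we also have $\ell(\mu)/\mu\le NL_N$. Hence

$$L_Nc(\mu)\le(1-\mu)NL_N^2\le\frac{1-\mu}{N-1}.$$

As $c(\mu)\le1$, both coefficients in (8) are at least $L_Nc(\mu)$. Lemma 3.4 now gives (10). The bounds on $\beta_N$ follow from (9) and Lemma 2.1.

For the source $Z(\lambda,\lambda^{-1/2})$, Lemma 2.3 gives

$$\lambda\beta_N\le\frac{\lambda\log N+\sqrt\lambda\,L_N}{\log(1+\sqrt\lambda)}\longrightarrow L_N\qquad(\lambda\to0).$$

Finally, let $X$ equal $Y$ with probability $\lambda$ and an erasure symbol otherwise. Then $\operatorname{Ent}(Pf)=\lambda\operatorname{Ent}f$ and $\operatorname{Var}(Pf)=\lambda\operatorname{Var}f$. So $\eta=\lambda_2$, and $\lambda_2\beta_N=1$ by Lemma 2.1. □

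**Corollary 4.2** *If $0\le\beta<L_N/\lambda_2$, then $q_{1/N}$ is the unique global maximum of (1). With two classes this holds for all $\beta<(\log2)/\lambda_2$.*

**Remark 4.3** The standard model with $S_N$ symmetry is the mean-field Potts model. For $N\ge3$ the ratio of its global and local critical values is $2(N-1)\log(N-1)/(N(N-2))$ [11], which is of order $(\log N)/N$. The worst ratio for (1) is smaller by a logarithmic factor. The quantizers responsible are those of Lemma 2.3, in which one class is almost empty.

## 5. The Earliest Transition at a Given Eigenvalue

Theorem 4.1 improves on the bound $\beta_N\ge1$ when $\lambda_2<L_N$. To treat all eigenvalues, we define $\beta_N^*(\lambda)$ as the infimum of $\beta_N$ over sources with $\lambda_2=\lambda$.

We need a nonlinear version of (3). Its proof passes from quadratic estimates to entropy through an integral representation of the logarithm, a device used for contraction coefficients by Choi, Ruskai and Seneta [12].

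**Lemma 5.1** *If $f\ge0$ and $Ef=1$, then $\operatorname{Ent}(Pf)\le E[f\log(1-\lambda+\lambda f)]$.*

**Proof.** Put $g=Pf$ and $G=1-\lambda+\lambda f$. For $s>0$ let $\psi=1/(G+s)$, $u=P(f\psi)$ and $z=Eu=E[f\psi]>0$. Since $z^2\le E[f\psi^2]$, inequality (3) gives

$$Eu^2\le(1-\lambda)z^2+\lambda E[f^2\psi^2]\le E[fG\psi^2].$$

The conditional Cauchy–Schwarz inequality gives $u^2\le g\,P(f\psi^2)$. In particular $u=0$ where $g=0$, and there we read $u^2/g$ as zero. It follows that

$$E\frac{u^2(g+s)}g\le E[f(G+s)\psi^2]=z.$$

By the Cauchy–Schwarz inequality once more, $z^2\le z\,E[g/(g+s)]$. That is,

$$E\frac g{g+s}\ge E\frac f{G+s}.$$

Using $\log x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$ and $Eg=Ef=1$, we obtain $E[g\log g]\le E[f\log G]$. □

We next compare the two sides pointwise, in the manner of the functional domination method of Sason and Verdú [13]. Put

$$\Psi(x)=x\log(1-\lambda+\lambda x)-\lambda(x-1),\qquad\omega=\Psi/\Phi.$$

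Both $\Psi$ and $\Phi$ vanish at $1$ together with their first derivatives, and

$$\frac{\Psi''(x)}{\Phi''(x)}=1-\Big(\frac{1-\lambda}{1-\lambda+\lambda x}\Big)^2.$$

So $\omega$ extends to a continuous, nonnegative and nondecreasing function on $[0,\infty)$.

**Lemma 5.2** *For every source and every $N\ge2$,*

$$\eta_N\le\sup_{M\ge N}\ \omega(M)\,\frac{\log M}{\log N-1+M/N}.$$

**Proof.** Let $f$ be a nonconstant member of a configuration, with mean $m$. Since $0\le f\le N$, we have $f/m\le M:=N/m$. Lemma 5.1 gives

$$\operatorname{Ent}(Pf)\le mE\Psi(f/m)\le\omega(M)\operatorname{Ent}f.$$

Moreover $\operatorname{Ent}f\le m\log M$ and $E\Phi(f)=\operatorname{Ent}f+\Phi(m)$. Therefore

$$\frac{\operatorname{Ent}f}{E\Phi(f)}\le\frac{m\log M}{m\log M+\Phi(m)}=\frac{\log M}{\log N-1+M/N}.$$

The last quotient is at most $1$, with equality at $M=N$. As $\omega$ is nondecreasing, the values $M<N$ may be omitted. Constant members contribute nothing to the numerator of (4), so summing over the configuration proves the claim. □

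**Theorem 5.3** *For $0<\lambda\le1$ put*

$$B_N(\lambda)=\min_{a>0}\frac{\log N+aL_N}{\log(1+\lambda a)}.$$

*Then $B_N(\lambda)=bL_N/\lambda$, where $b>1$ solves $\Phi(b)=\lambda(\log N)/L_N$. For all $N\ge3$,*

$$\Big(1-\frac1{\log N}\Big)^2B_N(\lambda)\le\beta_N^*(\lambda)\le B_N(\lambda).$$

**Proof.** The quotient defining $B_N$ tends to infinity at both ends of its range. In the variable $b=1+\lambda a$ its only critical point satisfies $(L_N/\lambda)\Phi(b)=\log N$, and its value there is $bL_N/\lambda$. The upper bound on $\beta_N^*$ is Lemma 2.3.

For the lower bound let $\tau=1-1/\log N>0$ and $M\ge N$. Then

$$\Psi(M)\le M\log(1+\lambda M),\qquad\Phi(M)\ge M(\log M-1)\ge\tau M\log M.$$

Also $\tau L_N\le(1-1/N)/(N-1)=1/N$, so $\log N-1+M/N\ge\tau(\log N+ML_N)$. Lemma 5.2 gives

$$\eta_N\le\frac1{\tau^2}\sup_{M\ge N}\frac{\log(1+\lambda M)}{\log N+ML_N}\le\frac1{\tau^2B_N(\lambda)}.\qquad\square$$

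**Corollary 5.4** *Let $N\to\infty$, and let $\lambda\in(0,1]$ depend on $N$. Then*

$$\beta_N^*(\lambda)\sim\frac1{N\lambda}\quad\text{if }\lambda N\log N\to0,\qquad\beta_N^*(\lambda)\sim\frac{\log N}{\log(\lambda N\log N)}\quad\text{if }\lambda N\log N\to\infty.$$

**Proof.** We have $L_N\sim1/N$. The root $b>1$ of $\Phi(b)=z$ tends to $1$ as $z\to0$ and is asymptotic to $z/\log z$ as $z\to\infty$. □

For example, let $\lambda_2=N^{-\alpha}$ with $0<\alpha<1$. The bifurcation occurs at $\beta=N^\alpha$, whereas the earliest possible global transition tends to $1/(1-\alpha)$.

## 6. Dependence on the Number of Classes

We now fix the source. If $\eta=\lambda$, Lemma 2.1 gives $\beta_N=\beta_I=1/\lambda$ for all $N$. Suppose then that $\eta>\lambda$, and consider the set of extremal densities

$$\mathcal E=\{f\ge0:\ Ef=1,\ f\ne1,\ \operatorname{Ent}(Pf)=\eta\operatorname{Ent}f\}.$$

By (3) and (5), the ratio $\operatorname{Ent}(Pf)/\operatorname{Ent}f$ is at most $\lambda+o(1)$ for densities tending to $1$. Thus $\mathcal E$ is nonempty and compact. The quadratic form $A(g)=\eta Eg^2-\operatorname{Var}(Pg)$ satisfies $A(g)\ge(\eta-\lambda)\|g\|^2$. Put

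$$\kappa=\inf\Bigg\{\frac{A\big(\sum_{i=1}^n(f_i-1)\big)}{2\sum_{i=1}^n\operatorname{Ent}f_i}:\ n\ge1,\ f_1,\dots,f_n\in\mathcal E\Bigg\}.$$

Here and below, members of $\mathcal E$ may be repeated.

**Theorem 6.1** *Fix a source with $\eta>\lambda_2$.*

1. *If the constant function $1$ is not in the convex hull of $\mathcal E$, then $\kappa>0$ and, as $N\to\infty$,*
$$\beta_N=\beta_I+\frac\kappa{\eta^2N}+o(1/N).$$
2. *If $1$ is in the convex hull of $\mathcal E$, then $\beta_N=\beta_I+o(N^{-2})$.*
3. *We have $\beta_N=\beta_I$ if and only if $1$ is the arithmetic mean of at most $N$ members of $\mathcal E$.*

**Proof.** For $f\ge0$ define

$$J(f)=\eta E\Phi(f)-\operatorname{Ent}(Pf)=\eta\Phi(Ef)+\big[\eta\operatorname{Ent}f-\operatorname{Ent}(Pf)\big].$$

This function is continuous and nonnegative, and its zero set is $\mathcal E\cup\{1\}$. By (5), $J(1+g)=\frac12A(g)+O(\|g\|^3)$. By (4),

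$$\eta-\eta_N=\inf\frac{S_J}{S_\Phi},\qquad S_J=\sum_tJ(f_t),\quad S_\Phi=\sum_tE\Phi(f_t),\tag{11}$$

where the infimum is over configurations. If $\eta_N=\eta$, it is attained, by Lemma 2.1. So $\eta_N=\eta$ exactly when some configuration lies in $\mathcal E\cup\{1\}$. This is assertion 3.

For upper bounds on (11), take $f_1,\dots,f_n\in\mathcal E$ with $n\le N/2$ and put $r=\sum_i(f_i-1)$. Complete them by $N-n$ copies of $1-r/(N-n)$. If $r$ stays bounded, this is a configuration for large $N$, and

$$\eta-\eta_N\le\frac1{\sum_i\operatorname{Ent}f_i}\Big(\frac{A(r)}{2(N-n)}+O(N^{-2})\Big).\tag{12}$$

Keeping $f_1,\dots,f_n$ fixed, we obtain $\limsup N(\eta-\eta_N)\le\kappa$. In particular $\eta_N\to\eta$, and $\beta_N-\beta_I=(1+o(1))(\eta-\eta_N)/\eta^2$.

*Assertion 2.* Write $1=\sum_{i=1}^kw_if_i$ as a convex combination of members of $\mathcal E$, and fix $0<\varepsilon<1$. By compactness of the torus $(\mathbb R/\mathbb Z)^k$, there is $j_0$ such that every positive integer multiple of $w=(w_i)$ lies, modulo 1, within $\varepsilon$ in each coordinate of some $j'w$ with $0\le j'\le j_0$. Apply this to $\lfloor N/3\rfloor w$ and put $j=\lfloor N/3\rfloor-j'$. For large $N$ we obtain integers $n_i\ge0$ with $|n_i-jw_i|\le\varepsilon$.

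Use $f_i$ with multiplicity $n_i$ in (12). Then $n=N/3+O(1)$ and

$$r=\sum_i(n_i-jw_i)(f_i-1)=O(\varepsilon).$$

Hence $\limsup N^2(\eta-\eta_N)\le C\varepsilon^2$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves the assertion.

*Assertion 1.* By separation, there is a linear functional $\varphi$ with $\varphi(f-1)\ge2$ on $\mathcal E$. In the definition of $\kappa$, the numerator is therefore at least a positive multiple of $n^2$, and the denominator is at most a multiple of $n$. So $\kappa>0$.

It remains to bound (11) from below. Fix $0<\varepsilon<1$ and divide the cone $\{f\ge0\}$ into three parts:

- $U$ is a small open ball about $1$, disjoint from $\mathcal E$, on which $J(f)\ge\frac{1-\varepsilon}2A(f-1)$;
- $V=\{f\notin U:\ \varphi(f-1)>1,\ Ef<2\}$, a bounded set containing $\mathcal E$;
- $W$ is the rest of the cone, a closed set on which $J>0$.

Below, $C$ denotes constants that do not depend on $N$. As $\|f\|\to\infty$ in the cone, $J(f)\ge\eta\Phi(Ef)$, while $\|f\|+\operatorname{Ent}f=O(Ef)$. Together with compactness and $\Phi(x)\le(x-1)^2$, this gives

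$$\begin{aligned}\|f-1\|^2+E\Phi(f)&\le CJ(f)&&\text{on }U,\\ 1+\|f-1\|+E\Phi(f)&\le CJ(f)&&\text{on }W.\end{aligned}\tag{13}$$

For each $N$ choose a configuration with $S_J/S_\Phi\le\eta-\eta_N+N^{-2}\le C/N$. Let $n$ be the number of its members in $V$. By (13), $S_\Phi\le C(n+S_J)$. For large $N$ it follows that $S_\Phi\le Cn$, so that $n\ge1$ and $S_J\le Cn/N$.

Apply $\varphi$ to $\sum_t(f_t-1)=0$. By (13) and the Cauchy–Schwarz inequality,

$$n\le C\sum_{f_t\notin V}\|f_t-1\|\le C\big(\sqrt{NS_J}+S_J\big)\le C(\sqrt n+1).$$

Thus $n$ is bounded and $S_J=O(1/N)$. By (13), no member lies in $W$ once $N$ is large.

Pass to a subsequence along which $N(\eta-\eta_N)$ tends to its lower limit, $n$ is constant, and the members in $V$ converge. Their limits $f_1^*,\dots,f_n^*$ are zeros of $J$ outside $U$, so they belong to $\mathcal E$. Put $r=\sum_i(f_i^*-1)$. Then $\sum_{f_t\in U}(f_t-1)\to-r$, and $S_\Phi\to\sum_i\operatorname{Ent}f_i^*$ by (13). Since $A$ is positive definite and $U$ contains at most $N$ members,

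$$NS_J\ge\frac{1-\varepsilon}2N\sum_{f_t\in U}A(f_t-1)\ge\frac{1-\varepsilon}2A\Big(\sum_{f_t\in U}(f_t-1)\Big)\longrightarrow\frac{1-\varepsilon}2A(r).$$

Hence $\liminf N(\eta-\eta_N)\ge(1-\varepsilon)\kappa$. Letting $\varepsilon\to0$ finishes the proof. □

**Corollary 6.2** *For every source, $\beta_N$ is nonincreasing and converges to $\beta_I$. It is independent of $N$ if and only if either $\eta=\lambda_2$, or $\eta>\lambda_2$ and $\mathcal E$ contains a pair $f$, $2-f$.*

**Proof.** The first statement follows from Lemma 2.1 and Theorem 6.1. The sequence is therefore constant exactly when $\beta_2=\beta_I$. For $\eta>\lambda_2$, apply assertion 3 with $N=2$. □

**Remark 6.3** Both alternatives in Theorem 6.1 occur.

First take $Z(\lambda,a)$ with $\lambda<1$, and let $\delta=\Pr(X=0|Y=0)\in(0,1)$ and $s_0=\Pr(Y=0)$. For the density $f$ that gives mass $s$ to $y=0$,

$$\frac{\operatorname{Ent}(Pf)}{\operatorname{Ent}f}=\frac{d(\delta s\|\delta s_0)}{d(s\|s_0)}.$$

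The ratio of second derivatives is $\delta(1-s)/(1-\delta s)$, which is strictly decreasing. So the only extremal density is the one with $s=0$, and $\eta=\log(1+\lambda a)/\log(1+a)>\lambda$. This computation of $\eta$ is known; see [14] and [15, Lemma D.1]. The extremal density has variance $a$ and $\operatorname{Ent}f=\log(1+a)$, so assertion 1 gives

$$\beta_N=\frac1\eta+\frac{(\eta-\lambda)a}{2\eta^2\log(1+a)}\cdot\frac1N+o(1/N).$$

Thus $\beta_N$ takes infinitely many values for a single binary source.

Next let $Y$ be uniform on $K\ge3$ symbols. Let $X=Y$ with probability $\rho\in(0,1)$, and otherwise let $X$ be an independent uniform symbol. Then $Pv=\rho v$ for all mean-zero $v$, and $\lambda=\rho^2$. Proposition 2.2, applied to any such $v$ with $Ev^3\ne0$, gives $\eta>\lambda$. The $K$ cyclic shifts of an extremal density are extremal and average to $1$. Hence $\beta_N=\beta_I<1/\lambda_2$ for all $N\ge K$.

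## 7. Conclusions

The local threshold found in [3] is shared by the two cost functions and by all numbers of classes. The global thresholds are ordered as

$$\beta_I=\lim_{N\to\infty}\beta_N\le\dots\le\beta_3\le\beta_2\le1/\lambda_2,$$

and they need not coincide. Nevertheless, one eigenvalue locates the global transition of the Information Distortion problem to within the factor $\log\frac N{N-1}$, and no better factor holds for all sources. An annealing procedure can therefore be started at $\beta=\lambda_2^{-1}\log\frac N{N-1}$ without passing a global transition. For large $N$, the binary sources $Z(\lambda,a)$ are asymptotically the worst case at every value of $\lambda_2$.

Two questions remain open. We have not found $\beta_N^*(\lambda)$ exactly for fixed $N$ and fixed $\lambda\in(0,1)$. Nor have we determined the precise rate in the second case of Theorem 6.1, where the proof suggests a dependence on how well the weights $w_i$ can be approximated by rationals.

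## References and Notes

1. Dimitrov, A.G.; Miller, J.P. Neural coding and decoding: Communication channels and quantization. *Netw. Comput. Neural Syst.* **2001**, *12*, 441–472.
2. Tishby, N.; Pereira, F.C.; Bialek, W. The information bottleneck method. In Proceedings of the 37th Allerton Conference on Communication, Control, and Computing, 1999.
3. Gedeon, T.; Parker, A.E.; Dimitrov, A.G. The mathematical structure of information bottleneck methods. *Entropy* **2012**, *14*, 456–479.
4. Ahlswede, R.; Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* **1976**, *4*, 925–939.
5. Anantharam, V.; Gohari, A.; Kamath, S.; Nair, C. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
6. Wu, T.; Fischer, I.; Chuang, I.L.; Tegmark, M. Learnability for the information bottleneck. arXiv:1907.07331, 2019.
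7. Parker, A.E.; Dimitrov, A.G.; Gedeon, T. Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory* **2010**, *56*, 901–927.
8. Makur, A.; Zheng, L. Linear bounds between contraction coefficients for $f$-divergences. arXiv:1510.01844, 2015.
9. Karlin, S.; Studden, W.J. *Tchebycheff Systems: With Applications in Analysis and Statistics*; Interscience: New York, NY, USA, 1966.
10. Topsøe, F. Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.* **2001**, *2*, Article 25.
11. Ellis, R.S.; Wang, K. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stoch. Process. Appl.* **1990**, *35*, 59–79.
12. Choi, M.-D.; Ruskai, M.B.; Seneta, E. Equivalence of certain entropy contraction coefficients. *Linear Algebra Appl.* **1994**, *208/209*, 29–38.
13. Sason, I.; Verdú, S. $f$-divergence inequalities via functional domination. arXiv:1610.09110, 2016.
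14. Anantharam, V.; Gohari, A.; Kamath, S.; Nair, C. On hypercontractivity and the mutual information between Boolean functions. In Proceedings of the 51st Allerton Conference on Communication, Control, and Computing, 2013; pp. 13–19.
15. Guo, Q. A sharp mutual information bound for binary pairs. arXiv:2611.02392, 2026.
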